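# Optimal Cost-Sharing for Decentralized Pairwise Ride-Sharing without Time Windows

Claude

*Autonomous unpublished manuscript*

**Abstract**—Commuters who share a ride must split its cost, and the splitting rule determines who is willing to ride with whom. Chau, Shen and Zhou showed that under four fair cost-sharing mechanisms, a stable pairing of commuters costs at most $3/2$ times the social optimum. This paper asks which mechanism is best, and answers the question for commuters without time windows. On two-way road networks, the worst-case ratio is exactly $3/2$ for equal and segment-based cost-sharing, $7/5$ for egalitarian cost-sharing, and $(7+\sqrt{17})/8\approx1.390$ for proportional cost-sharing. None of these is optimal: charging $8/11$ of the egalitarian payment plus $3/11$ of the equal payment gives $19/14\approx1.357$. This is best possible among deterministic budget-balanced mechanisms that price each pair independently of the other commuters and always admit a stable pairing. We also find the exact ratios for directed networks in which reversing a trip multiplies its cost by at most $\tau$. There the optimal ratio is $3/2-1/(3\tau+4)$. An improvement over $3/2$ survives limits on detours, whereas under hard time windows no such mechanism improves on $3/2$.

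## I. Introduction

In decentralized ride-sharing, commuters choose their own partners. A platform can influence the outcome through the rule that splits the fare. Chau, Shen and Zhou [1] studied four such rules: equal, egalitarian, proportional and segment-based cost-sharing. For each one, they bounded the cost of a stable matching by $3/2$ times the social optimum. Their taxi data favored egalitarian and proportional cost-sharing, but their bound does not distinguish the four rules.

This paper asks: *among all ways of splitting the fare of a shared ride, which one gives the best guarantee?* The answer has three elements.

### A. Road Networks

A stable matching loses efficiency when two commuters abandon their socially optimal partners in order to ride together. On a road network, the two abandoned partners are then linked by a chain of three similar trips, so they may profit from sharing with each other. The bound $3/2$ ignores this effect. We determine its exact value for commuters without time windows, on networks where reversing a trip multiplies its cost by at most $\tau$. Table I lists the results.

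**Table I.** Exact worst-case social optimality ratios without time windows.

| Mechanism | Two-way roads ($\tau=1$) | General $\tau\ge1$ |
|---|---|---|
| Equal, segment-based | $\frac32$ | $\frac32$ |
| Egalitarian | $\frac75$ | $\frac32-\frac1{4\tau+6}$ |
| Proportional | $\frac{7+\sqrt{17}}8$ | $1+\frac{\sqrt{9\tau^2+8\tau}-\tau}{4\tau+4}$ |
| Optimal mixture | $\frac{19}{14}$ | $\frac32-\frac1{3\tau+4}$ |

### B. An Optimal Mechanism

Equal cost-sharing drives short trips away from long partners. Egalitarian cost-sharing drives long trips away from short partners. A suitable weighted average of the two payments balances these failures and is strictly better than both. We prove that it is optimal among all deterministic pairwise rules that guarantee a stable matching. The competing rules may be unfair, and they may use the commuters' identities and the whole road map.

### C. Time Constraints

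If commuters limit their detours to a fixed fraction of their trips, a mixture still improves on $3/2$, and its improvement is within a factor of three of the best possible. Under hard time windows, no rule in the above class improves on $3/2$, even on two-way roads. Some flexibility in time is therefore necessary.

*Outline:* Sec. II reviews earlier work. Secs. III–IV define the model and the mechanisms. Sec. V derives the exact ratios, and Sec. VI proves the lower bound for all mechanisms. Sec. VII treats time constraints.

## II. Related Work

The closest work is [1], from which we take the model and the four fair mechanisms. To our knowledge, its bound of $3/2$ was the best available for this model, including the case without time windows. Chau and Elbassioni [2] and Chau, Elbassioni and Zhou [3] study larger coalitions with arbitrary monotone costs, and focus on how the ratio grows with coalition size. Fielbaum et al. [4] design fare splits that make the social optimum an equilibrium, under equilibrium notions weaker than strong equilibrium. We instead bound the cost of every stable matching.

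The inefficiency of stable matching with general rewards is studied in [5], [6]. Choosing a sharing rule to improve equilibria is an established approach in network design [7] and in matching games [8]. Our existence argument is the standard one for aligned preferences; see [2], [9].

Reingold and Tarjan [10] and Emek, Langner and Wattenhofer [11] analyze greedy and stable perfect matchings with metric costs. We borrow from them the idea of comparing two abandoned partners through a triangle inequality. In our setting the pair costs are not a metric, commuters may ride alone, and the split of the cost is to be designed.

Ma, Ma and Romero [12] study centralized online pooling. They rank a partner by the saving minus half of the partner's trip length, and prove regret bounds on a line. Our mixed mechanism induces their ranking at weight $1/2$. The optimal weight for stable matching turns out to be different.

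## III. Model and Notations

### A. Road Networks and Sharable Rides

A road network is a strongly connected directed graph with positive edge costs. Let $d$ be its shortest-path distance.

**Definition 1 (Asymmetry).** For $\tau\ge1$, a network is *$\tau$-asymmetric* if $d(v,w)\le\tau\, d(w,v)$ for all junctions $v,w$. It is *two-way* if this holds with $\tau=1$. We write $L\triangleq1+\tau\ge2$.

There are finitely many commuters. Commuter $i$ has a source $s_i$, a destination $t_i\ne s_i$, and a standalone cost $c_i\triangleq d(s_i,t_i)$.

**Definition 2 (Sharable Ride).** A sharable ride for $i,j$ is a walk that picks up both commuters, in either order, and then drops off both, in either order. Stops may coincide. Let $c_{i,j}$ be the minimum cost of such a ride, and let $\sigma_{i,j}\triangleq c_i+c_j-c_{i,j}$ be the *saving*.

These are the hitchhiking and combined rides of [1]. Until Sec. VII, we impose no time constraints. A sharable ride contains both commuters' journeys, so

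$$c_{i,j}\ge\max\{c_i,c_j\},\qquad \sigma_{i,j}\le\min\{c_i,c_j\}.\tag{1}$$

### B. Ride-Sharing Assignments

An *assignment* $\mathcal M$ partitions the commuters into pairs and singletons. Its cost $c(\mathcal M)$ is the sum of $c_{i,j}$ over its pairs and $c_i$ over its singletons. A *social optimum* $\mathcal M^*$ is an assignment of minimum cost.

## IV. Decentralized Ride-Sharing Mechanisms

### A. Cost-Sharing Mechanisms

**Definition 3 (Mechanism).** A mechanism specifies the payment $p_{i,j}$ of $i$ when riding with $j$, subject to $p_{i,j}+p_{j,i}=c_{i,j}$. It is deterministic. It may depend on the network and on the identities and requests of $i$ and $j$, but not on the other commuters. The *utility* of $i$ in this pair is $u_{i,j}\triangleq c_i-p_{i,j}$.

We consider the following mechanisms.

1. **Mixed Cost-Sharing** with weight $\lambda\in[0,1]$:
$$p^\lambda_{i,j}=\frac{c_{i,j}+\lambda(c_i-c_j)}2,\qquad u_{i,j}=\frac{\sigma_{i,j}+(1-\lambda)(c_i-c_j)}2.\tag{2}$$
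The cases $\lambda=0$ and $\lambda=1$ are **equal** and **egalitarian** cost-sharing.

2. **Proportional Cost-Sharing:** $p^{\rm pp}_{i,j}=c_ic_{i,j}/(c_i+c_j)$. Thus $u_{i,j}=r_{i,j}c_i$, where $r_{i,j}\triangleq\sigma_{i,j}/(c_i+c_j)\le\frac12$.

3. **Segment-based Cost-Sharing:** each segment of a minimum-cost ride is paid for equally by the commuters on board.

### B. Stable Ride-Sharing Assignment

**Definition 4 (Stability).** Let $\hat u_i$ be the utility of $i$ in an assignment $\hat{\mathcal M}$, with $\hat u_i=0$ if $i$ rides alone. A pair $i,j$ *blocks* if $u_{i,j}>\hat u_i$ and $u_{j,i}>\hat u_j$. The assignment is *stable* if all $\hat u_i\ge0$ and no pair blocks. A mechanism is *always stable* if every instance has a stable assignment.

**Definition 5 (Worst-Case Social Optimality Ratio).** Let $\rho_\tau(p)$ be the supremum of $c(\hat{\mathcal M})/c(\mathcal M^*)$ over all instances on $\tau$-asymmetric networks and all assignments $\hat{\mathcal M}$ that are stable under mechanism $p$.

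**Proposition 1.** *The mixed and proportional mechanisms are always stable.*

*Proof:* For fixed $i$, the utility $u_{i,j}$ increases with a symmetric score. The score is $\sigma_{i,j}-(1-\lambda)(c_i+c_j)$ for a mixed mechanism and $r_{i,j}$ for the proportional mechanism. Scan the pairs in which both utilities are positive, in decreasing order of score, and accept a pair if both members are still free. A blocking pair would have been scanned and rejected. One of its members then has a partner of at least the same score, which is a contradiction. ∎

**Example:** Consider the two-way grid with junctions $\{0,1,2\}\times\{0,4\}$ and the trips

$$k:(0,0)\to(0,4),\quad i:(0,0)\to(1,4),\quad j:(1,0)\to(2,4),\quad l:(2,0)\to(2,4).$$

The pairs $\{i,k\}$ and $\{j,l\}$ cost $5$ each. Under egalitarian cost-sharing, it is also stable for $i$ and $j$ to share and pay $3$ each, while $k$ and $l$ ride alone. This assignment costs $14$. With $\lambda=8/11$, commuter $i$ pays only $63/22<3$ when riding with $k$, and the pair $i,k$ blocks it.

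## V. Bounds on Social Optimality Ratio

### A. Abandoned Partners

Consider distinct commuters $k,i,j,l$, where $i$ and $j$ leave their partners $k$ and $l$ to ride together. Define

$$C\triangleq c_{i,k}+c_{j,l},\qquad P\triangleq c_k+c_l,\qquad Q\triangleq c_i+c_j,$$

$$X\triangleq\sigma_{i,k}+\sigma_{j,l}-\sigma_{i,j}=P+Q-C-\sigma_{i,j},\qquad \theta\triangleq\tfrac{L+1}2P-L(C-\sigma_{i,j}).$$

Here $X$ is the saving that is lost. The first lemma shows that $k$ and $l$ can recover at least $\theta$.

**Lemma 1.** $\sigma_{k,l}\ge\theta+\frac12|c_k-c_l|$.

*Proof:* For any two commuters, let

$$h(i,j)\triangleq d(s_i,s_j)+c_j+d(t_j,t_i)-c_i.$$

This is the detour that $i$ makes to carry $j$ from source to destination. The function $h$ satisfies the triangle inequality, because $d$ does and the standalone costs telescope.

Take a minimum-cost ride for $i,j$. Its parts before the pick-up of $i$ and after the drop-off of $i$ together cost at most $c_{i,j}-c_i$. Prepend a shortest path from $s_i$ to the start of the ride, and append one from its end to $t_i$. This adds at most $\tau(c_{i,j}-c_i)$. The resulting walk visits $s_i,s_j,t_j,t_i$ in order, so

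$$h(i,j)\le(1+\tau)(c_{i,j}-c_i).$$

By symmetry, assume $c_k\ge c_l$. Applying this bound along $k,i,j,l$ gives

$$h(k,l)\le(1+\tau)E,\tag{3}$$

where $E\triangleq(c_{i,k}-c_k)+(c_{i,j}-c_i)+(c_{j,l}-c_j)=C-\sigma_{i,j}-c_k\ge0$. The ride in which $k$ carries $l$ costs $c_k+h(k,l)$. Hence

$$\sigma_{k,l}\ge c_l-LE=\theta+\tfrac{L-1}2(c_k-c_l).\tag{4}$$

The lemma follows from $L\ge2$. ∎

The second lemma reduces the analysis to inequalities on at most four commuters. Write $\theta^+=\max\{\theta,0\}$.

**Lemma 2.** *Let $\beta\ge\frac13$. Suppose that a mechanism satisfies the following for all distinct commuters.*

- **(C1)** *If $\sigma_{i,j}\ge0$, then $u_{i,j}\ge\frac12\sigma_{i,j}-\frac14|c_i-c_j|$.*
- **(C2)** *If $u_{i,j}\ge u_{i,k}>0$ and $u_{j,i}\ge0$, then $u_{k,i}\le\beta c_{i,k}+\frac13u_{j,i}$.*
- **(C3)** *If $u_{i,j}\ge u_{i,k}>0$ and $u_{j,i}\ge u_{j,l}>0$, then $X\le\beta C+\frac13\theta^+$.*

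*Then every stable assignment satisfies $c(\hat{\mathcal M})\le(1+\beta)c(\mathcal M^*)$.*

*Proof:* Call a pair $\{i,k\}\in\mathcal M^*$ *weak* if it gives one of its members nonpositive utility. If a weak pair has positive saving, then (C1) and (1) give $2\sigma_{i,k}\le|c_i-c_k|\le c_{i,k}-\sigma_{i,k}$. Thus every weak pair satisfies $\sigma_{i,k}\le\beta c_{i,k}$.

By stability, every other pair $\{i,k\}\in\mathcal M^*$ has a member $i$ with $\hat u_i\ge u_{i,k}>0$. Choose one such member as its *leader*. Call every commuter who is not a leader a *follower*. Writing $k$ for the $\mathcal M^*$-partner of $i$, we have

$$c(\hat{\mathcal M})-c(\mathcal M^*)=\sum_{\text{weak }\{i,k\}}\sigma_{i,k}+\sum_{\text{leaders }i}(\sigma_{i,k}-\hat u_i)-\sum_{\text{followers }f}\hat u_f.\tag{5}$$

A leader $i$ has positive utility, and so has an $\hat{\mathcal M}$-partner $j$. We bound the term of $i$ in three cases.

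1. If $j=k$, the term equals $\frac13\hat u_j+\frac23\hat u_k$.

2. If $j\ne k$ is a follower, the term is at most $u_{k,i}$. By (C2), this is at most $\beta c_{i,k}+\frac13\hat u_j$.

3. If $j$ is a leader with $\mathcal M^*$-partner $l$, the terms of $i$ and $j$ sum to $X$. When $\theta>0$, Lemma 1 and (C1) show that $u_{k,l}$ and $u_{l,k}$ are both at least $\theta/2$. Since $k,l$ do not block, $\hat u_k+\hat u_l\ge\theta^+/2$. By (C3),
$$X\le\beta(c_{i,k}+c_{j,l})+\tfrac23(\hat u_k+\hat u_l).$$

In these bounds, a follower's utility is used with coefficient at most $\frac13$ by its $\hat{\mathcal M}$-partner and at most $\frac23$ by its $\mathcal M^*$-partner. The last sum in (5) covers all these contributions. What remains is at most $\beta c(\mathcal M^*)$. ∎

### B. Two Families of Instances

Our lower bounds use *corridor networks*. Each junction has a real *position*. Each road joins two junctions at different positions and can be driven in both directions. It costs the difference of positions when driven forward, and $\tau$ times that difference when driven backward. Such a network is $\tau$-asymmetric, and every walk satisfies

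$$\text{cost}=\text{advance}+(1+\tau)\cdot\text{backtrack}.\tag{6}$$

Here the *advance* is the net change in position, and the *backtrack* is the sum of all decreases in position.

Each equality for a cost below is attained by a forward walk. It is minimal because a ride contains a walk from each of its sources to each of its destinations.

**Instance A (short trips leave long trips).** Choose $0<e<a$ and $b>a+e$ with $L(b-a+e)=b$. Use the following seven junctions.

| Junction | $s_i=s_k$ | $s_l$ | $s_j$ | $t_i$ | $t_j$ | $t_k$ | $t_l$ |
|---|---|---|---|---|---|---|---|
| Position | $0$ | $0$ | $e$ | $a$ | $a+e$ | $b$ | $b$ |

The roads are $s_is_j$, $s_ls_j$, $s_jt_i$, $t_it_k$, $t_it_j$ and $t_jt_l$. Then

$$c_i=c_j=a,\qquad c_{i,j}=a+e,\qquad c_k=c_l=c_{i,k}=c_{j,l}=b.$$

A ride for $k,l$ advances $b$. It backtracks at least $e$ between the sources and at least $b-a$ between the destinations. By (6), $c_{k,l}\ge2b$, so $\sigma_{k,l}\le0$.

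**Instance B (long trips leave short trips).** Choose $0<e\le1$ and put $a=L(1+e)$. Use the following six junctions.

| Junction | $s_i=s_k$ | $s_j$ | $s_l$ | $t_k$ | $t_i$ | $t_j=t_l$ |
|---|---|---|---|---|---|---|
| Position | $0$ | $e$ | $1+e$ | $a$ | $a+1$ | $a+1+e$ |

The roads are $s_is_j$, $s_js_l$, $t_kt_i$, $t_it_j$, $s_it_k$, $s_jt_i$ and $s_lt_j$. Then

$$c_k=c_l=a,\qquad c_i=c_j=c_{i,k}=c_{j,l}=a+1,\qquad c_{i,j}=a+1+e.$$

A walk from $s_l$ to $s_k$, or from $t_l$ to $t_k$, backtracks at least $1+e$. The same holds from $s_l$ to $t_k$. This is immediate if the walk visits $t_l$. Otherwise, it first backtracks $1$ to $s_j$, and later either reaches $s_i$ or enters $t_k$ from $t_i$.

The stop order $s_l,s_k,t_l,t_k$ has advance $a-1-e$ and contains two of these legs. Each other order has advance at least $a$ and contains one. Thus $c_{k,l}\ge a+L(1+e)=2a$, and again $\sigma_{k,l}\le0$.

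In either instance, let $\mathcal M_0$ pair $i$ with $j$ and leave $k,l$ alone. It is stable provided that $i$ and $j$ have nonnegative utility and neither strictly prefers $k$ or $l$.

### C. Exact Ratios

**Theorem 1.** *For $0<\lambda\le1$, let*

$$\Gamma(\lambda)\triangleq\max\left\{\frac{L(2-\lambda)}{\lambda},\ \frac{1+L+L\lambda}{2-\lambda}\right\}.$$

*Without time constraints, $\rho_\tau(p^\lambda)\ge\frac32-\frac1{2\Gamma(\lambda)}$, and equality holds for $\frac12\le\lambda\le1$. In particular, egalitarian cost-sharing has ratio $\frac32-\frac1{4\tau+6}$, and*

$$\rho_\tau(p^{\lambda^*})=\frac32-\frac1{3\tau+4}\qquad\text{for}\qquad\lambda^*=\frac{4\tau+4}{5\tau+6}.$$

*Proof:* The first term in $\Gamma$ strictly decreases with $\lambda$, and the second strictly increases. They meet at $\lambda^*=4L/(5L+1)$, with value $(3L+1)/2$. Hence $\Gamma\ge7/2$. Also $\Gamma(1)=2L+1$, so both special cases follow from the general formula.

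*Upper bound.* Let $\lambda\ge\frac12$ and $\beta=\frac12-\frac1{2\Gamma}>\frac13$. We check the conditions of Lemma 2. Condition (C1) follows from (2).

For (C2), put $x=c_{i,k}-c_k\ge0$, $y=c_{i,k}-c_i\ge0$ and $\delta=c_i-c_j$. By (2),

$$2u_{i,k}=c_{i,k}-\lambda x-(2-\lambda)y,\qquad 2u_{k,i}=c_{i,k}-(2-\lambda)x-\lambda y.\tag{7}$$

Since $\sigma_{i,j}\le c_j$, we have $2u_{i,j}\le c_{i,k}-y-\lambda\delta$. Together with $u_{i,j}\ge u_{i,k}$, this gives $\lambda\delta\le\lambda x+(1-\lambda)y$. Moreover,

$$u_{j,i}=u_{i,j}-(1-\lambda)\delta\ge u_{i,k}-(1-\lambda)\delta.$$

It follows that

$$c_{i,k}-2u_{j,i}\le(2-\lambda)x+\Big(2-\lambda+\frac{2(1-\lambda)^2}{\lambda}\Big)y.$$

For $\lambda\ge\frac12$, the coefficient of $y$ is at most $2(2-\lambda)\le\Gamma\lambda$. Therefore $c_{i,k}-2u_{j,i}\le\Gamma(c_{i,k}-2u_{k,i})$. This rearranges to $u_{k,i}\le\beta c_{i,k}+u_{j,i}/\Gamma$, which implies (C2).

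For (C3), put instead $x=C-P\ge0$, $y=C-Q\ge0$ and $z=Q-2\sigma_{i,j}$. Adding the two hypotheses and using (7) for both pairs gives $2\sigma_{i,j}\ge C-\lambda x-(2-\lambda)y$. Equivalently, $z\le\lambda x+(1-\lambda)y$. Hence

$$
\begin{aligned}
C-2X&=2x+y-z\ \ge\ (2-\lambda)x+\lambda y,\\
C-2\theta&=(L+1)x+Ly+Lz\ \le\ (1+L+L\lambda)x+L(2-\lambda)y.
\end{aligned}
$$

By the definition of $\Gamma$, we obtain $C-2\theta\le\Gamma(C-2X)$. Thus $X\le\beta C+\theta/\Gamma$, which implies (C3).

*Lower bound.* For $\lambda<1$, take Instance A with $b=L(2-\lambda)$, $a=b-1$ and $e=1-\lambda$. In $\mathcal M_0$, commuters $i$ and $j$ each have utility $(a-1+\lambda)/2>0$. By (1) and (2), neither obtains more with $k$ or $l$. So $\mathcal M_0$ is stable, with ratio at least

$$\frac{a+e+2b}{2b}=\frac32-\frac{\lambda}{2L(2-\lambda)}.$$

For $\lambda\le1$, take Instance B with $e=\lambda$. Now $i$ and $j$ each have utility $(a+1-\lambda)/2$, and again neither obtains more with $k$ or $l$. The ratio is at least

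$$\frac{3a+1+\lambda}{2a+2}=\frac32-\frac{2-\lambda}{2(1+L+L\lambda)}.$$

These two instances give the two terms of $\Gamma$. At $\lambda=1$, only the second is needed. ∎

**Theorem 2.** *Without time constraints, proportional cost-sharing has ratio*

$$\rho_\tau(p^{\rm pp})=1+\frac{\sqrt{9\tau^2+8\tau}-\tau}{4\tau+4}.$$

**Theorem 3.** *Without time constraints, equal and segment-based cost-sharing both have ratio $\frac32$ for every $\tau\ge1$.*

Theorems 2 and 3 are proved in the appendix.

**Remark:** By Theorems 1 and 3, $\lambda^*$ is the unique best weight in $[0,1]$. It varies little with the network, increasing from $8/11$ at $\tau=1$ toward $4/5$ as $\tau\to\infty$.

## VI. A Lower Bound for All Mechanisms

**Theorem 4.** *Without time constraints, every always stable mechanism $p$ satisfies $\rho_\tau(p)\ge\frac32-\frac1{3\tau+4}$. Hence $p^{\lambda^*}$ is optimal among always stable mechanisms.*

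A mechanism may tailor its payments to particular commuters, so we cannot appeal to symmetry. Instead, we construct 42 potential commuters such that any choice of payments fails on some subset of at most four.

Let $H$ be the point–line incidence graph of the projective plane of order 4. It is a connected 5-regular bipartite graph with 42 vertices, 105 edges and no 4-cycle.

**Lemma 3.** *Identify the vertices of $H$ with commuters, each of standalone cost $c>1$. Suppose that:*

1. *adjacent commuters can share, with $c_{i,j}=c+1$;*
2. *nonadjacent commuters on opposite sides cannot obtain a positive saving;*
3. *two commuters on the same side cannot save more than $(c-1)/2$.*

*Then, for every always stable mechanism, some set of at most four commuters has a stable assignment with ratio at least $\frac{3c+1}{2c+2}=\frac32-\frac1{c+1}$.*

*Proof:* If $u_{i,j}\le0$ for some adjacent $i,j$, then riding alone is stable for the set $\{i,j\}$. Its ratio is $2c/(c+1)$, which suffices. So assume that both utilities on every edge are positive.

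For a path $k,i,j,l$ in $H$, the ends $k,l$ are nonadjacent and on opposite sides. They cannot block an assignment in which utilities are nonnegative. The optimum for these four commuters costs at most $2c+2$. It therefore suffices to find a path with a stable assignment of cost at least $3c+1$.

Let each commuter *mark* one incident edge on which its own utility is smallest. At least $105-42=63$ edges remain unmarked. For any two unmarked edges $ij$ and $ik$, the set $\{i,j,k\}$ has a stable assignment. This assignment contains a pair, since otherwise $i,j$ would block.

*Case 1: for some such triple, pairing $j$ with $k$ is stable.* Commuter $i$ then rides alone and would accept either partner. Hence $u_{j,k}\ge u_{j,i}$ and $u_{k,j}\ge u_{k,i}$. Let $jl$ be the edge marked by $j$. Then $l\ne i$ and $u_{j,k}\ge u_{j,l}$.

On the path $k,i,j,l$, pair $j$ with $k$. Pair $i$ with $l$ if both gain strictly, and leave them alone otherwise. The three inequalities show that no edge of the path blocks. The pairs $i,l$ and $k,l$ do not block either. This stable assignment uses only pairs on the same side, so it costs at least $4c-(c-1)=3c+1$.

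*Case 2: for every such triple, pairing $i$ with one of $j,k$ is stable.* Say that an edge $ij$ *wins at $i$* if pairing $i$ with $j$ is stable in $\{i,j,k\}$ for some other neighbor $k$ of $i$. At each vertex, at most one unmarked edge fails to win. Since $63>42$, some edge $ij$ wins at $i$ against a neighbor $k$, and at $j$ against a neighbor $l$.

On the path $k,i,j,l$, pair only $i$ with $j$. No pair inside $\{i,j,k\}$ or $\{i,j,l\}$ blocks, and neither does $k,l$. This stable assignment costs $3c+1$. ∎

*Proof of Theorem 4:* Let $A$ and $B$ be the sides of $H$. For $c\ge2$, define a corridor network $\mathcal G_c$ in which every commuter has its own source and destination.

- For $i\in A$, place $s_i$ at $0$ and $t_i$ at $c$.
- For $j\in B$, place $s_j$ at $1$ and $t_j$ at $c+1$.
- For every edge $ij$ with $i\in A$ and $j\in B$, add the roads $s_is_j$ and $t_it_j$, and the *long road* $s_jt_i$.

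The sources and the destinations thus form two copies of $H$, joined by the long roads. Every standalone cost is $c$, and adjacent commuters share at cost $c+1$. We take $c=3L$ and check the other two conditions of Lemma 3.

A ride for two commuters on the same side advances $c$. It backtracks at least $1$ between the sources and at least $1$ between the destinations. Its saving is therefore at most $c-2L=L\le(c-1)/2$.

Now let $i\in A$ and $j\in B$ be nonadjacent. A ride that drives a long road backward costs at least $(c-1)+L(c-1)\ge2c$. Any other ride joins the sources within the first copy of $H$, and the destinations within the second.

In either copy, the two commuters are at least three edges apart. Going from $i$ to $j$ therefore backtracks at least $1$, and going from $j$ to $i$ backtracks at least $2$. Going from $s_j$ to $t_i$ also backtracks at least $1$, since no long road joins them. The four stop orders give the following bounds.

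| Stop order | Advance | Backtrack at least |
|---|---|---|
| $s_i,s_j,t_i,t_j$ | $c+1$ | $1+1+1$ |
| $s_i,s_j,t_j,t_i$ | $c$ | $1+0+2$ |
| $s_j,s_i,t_i,t_j$ | $c$ | $2+0+1$ |
| $s_j,s_i,t_j,t_i$ | $c-1$ | $2+0+2$ |

By (6), every such ride costs at least $c+3L=2c$. Lemma 3 now gives the ratio $\frac32-\frac1{3L+1}=\frac32-\frac1{3\tau+4}$. ∎

## VII. Time Constraints

Under time constraints, $c_{i,j}$ is the minimum cost of a permitted ride. Two commuters with no permitted ride can neither share nor block. Inequality (1) and Proposition 1 remain valid.

**Theorem 5.**

*(a) Suppose that the network is $\tau$-asymmetric, and that the only constraint is that each commuter $i$ travels at most $(1+\zeta)c_i$ on board, where $0<\zeta<1$. Put $\tau'=(1+\tau)/\zeta-1$. Then the upper bounds of Theorems 1 and 2 hold with $\tau'$ in place of $\tau$. The best worst-case ratio of an always stable mechanism lies between*

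$$\frac32-\frac{\zeta}{1+\tau+\zeta}\qquad\text{and}\qquad\frac32-\frac{\zeta}{3(1+\tau)+\zeta}.$$

*(b) Suppose that commuters may specify earliest departure and latest arrival times, as in [1]. Then every always stable mechanism has worst-case ratio at least $\frac32$, even on two-way networks.*

*Proof:* (a) Redefine $L=1+\tau'=(1+\tau)/\zeta$. The upper-bound proofs use the network only through (1), and through Lemma 1 when $\theta>0$. Inequality (3) still holds, and now reads $h(k,l)\le\zeta LE$. If $\theta>0$, the identity in (4) gives $LE<c_l\le c_k$. Thus $h(k,l)\le\zeta c_k$, so the ride in which $k$ carries $l$ is permitted. Inequality (4) follows, and with it the upper bounds.

For the lower bound, use $\mathcal G_c$ with $2\le c<L$. Driving any road backward gives someone on board a detour of at least $1+\tau>\zeta c$. Hence permitted rides only move forward, and exactly the adjacent pairs can share. Apply Lemma 3 and let $c\to L$.

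(b) Use $\mathcal G_c$ with $\tau=1$, and let travel time equal cost. Set each commuter's earliest departure and latest arrival times to the positions of its source and destination. Again no ride can backtrack, and exactly the adjacent pairs can share. Apply Lemma 3 and let $c\to\infty$. ∎

**Remark:** Part (b) shows that the bound of [1] cannot be improved in its full model, whichever always stable mechanism is used.

## VIII. Conclusion

For pairs of commuters without time windows, a weighted average of equal and egalitarian cost-sharing is optimal among always stable mechanisms. On two-way road networks, its weights are $3/11$ and $8/11$, and its worst-case ratio is $19/14$. The exact ratios also separate egalitarian and proportional cost-sharing from equal and segment-based cost-sharing.

These are worst-case guarantees, and they approach $3/2$ as the network becomes very asymmetric. We have not evaluated the mixed mechanism on trip data. The exact optimal ratio under detour limits remains open, as does the power of randomized payments.

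## Appendix

*Proof of Theorem 2:* Let $\phi(x)=x^2/(1-x)$, which increases on $(0,1)$. The claimed ratio is $1+\beta$, where $\beta\in(0,1)$ solves

$$\phi(\beta)=\frac{L-1}{2L}.\tag{8}$$

Since $\phi(\frac38)=\frac9{40}<\frac14$ and $\phi(\frac12)=\frac12$, we have $\frac38<\beta<\frac12$. We check the conditions of Lemma 2.

Condition (C1) holds because $u_{i,j}=\frac12\sigma_{i,j}+\frac12r_{i,j}(c_i-c_j)$, with $0\le r_{i,j}\le\frac12$.

For (C2), let $r=r_{i,k}$ and $q=r/(1-r)$. The hypothesis gives $r_{i,j}\ge r>0$. By (1), $c_i\ge qc_k$ and $c_j\ge qc_i$. Hence $u_{j,i}\ge rq^2c_k$, and

$$u_{k,i}-\tfrac13u_{j,i}\le\frac{q(3-q^2)}{3(1+q)}\,c_k\le\tfrac38c_k\le\beta c_{i,k}.$$

The middle inequality is equivalent to $15q\le8q^3+9$. This follows from the AM–GM inequality applied to $8q^3$, $\frac92$ and $\frac92$.

For (C3), scale the costs so that $C=1$. We may assume $X>\beta$. The hypotheses give $r_{i,j}\ge\max\{r_{i,k},r_{j,l}\}>0$. Thus $\sigma_{i,k}+\sigma_{j,l}\le\sigma_{i,j}(P+Q)/Q$, which means $XQ\le\sigma_{i,j}P$.

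Put $z=P-X$. By (1), $X+\sigma_{i,j}\le P\le1$, so $0<z\le1-X$. Substituting $P=z+X$ and $Q=1+\sigma_{i,j}-z$ gives $\sigma_{i,j}\ge X(1-z)/z$. Therefore

$$\theta\ge\frac{L+1}2(z+X)+\frac{LX(1-z)}z-L.$$

For $0<z\le1-X$, we have $X/z^2\ge X/(1-X)^2>\frac{24}{25}$. So the derivative of the right side, $\frac{L+1}2-LX/z^2$, is negative. Evaluating at $z=1-X$ yields

$$\theta\ge L\phi(X)-\frac{L-1}2=L\big(\phi(X)-\phi(\beta)\big)\ge3(X-\beta).$$

The last step uses $L\ge2$ and $\phi'(x)=(1-x)^{-2}-1>\frac32$ for $\frac38\le x<1$. This proves (C3), and hence the upper bound.

For the lower bound, take Instance A with $a=\beta$, $b=1-\beta$ and $e=\beta(1-2\beta)$. Then $0<e<a$ and $b>a+e$. By (8),

$$L(b-a+e)=L(1-\beta-2\beta^2)=1-\beta=b,$$

as required. We have $r_{i,j}=(a-e)/(2a)=\beta$. By (1), any pair consisting of a short trip and a long trip has rate $r\le a/(a+b)=\beta$. Thus $\mathcal M_0$ is stable, and its ratio is at least $(a+e+2b)/(2b)=1+\beta$. ∎

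*Proof of Theorem 3:* The upper bound is due to [1], and we include a short argument. Under either mechanism, every commuter pays at least half of its standalone cost. In each pair $\{i,k\}\in\mathcal M^*$, stability gives one member, say $i$, utility at least $u_{i,k}$. The other member loses at most $u_{k,i}\le c_k/2\le c_{i,k}/2$. Singletons of $\mathcal M^*$ lose nothing. Summing gives the bound $\frac32$.

Both lower bounds use two-way networks, so they apply to every $\tau$.

For equal cost-sharing, take two trips on a line with a common source and $c_i=1$, $c_j=c_{i,j}=2$. Commuter $i$ gains nothing by sharing. Riding alone is therefore stable, with ratio $\frac32$.

For segment-based cost-sharing, take a trunk of cost $\frac34$ that splits into two branches of cost $\frac14$. Four commuters start at the root. Commuters $k$ and $l$ travel to the ends of the first and second branches, respectively. Commuters $i$ and $j$ stop a distance $\eta\in(0,\frac14)$ before those respective ends. The pairs $\{i,k\}$ and $\{j,l\}$ cost $2$ in total.

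Consider instead the pairs $\{i,l\}$ and $\{j,k\}$. In each, the cheapest ride completes the shorter trip first and costs $\frac32-2\eta$. Commuters $i$ and $j$ pay exactly half of their standalone costs, so they cannot improve. Commuters $k$ and $l$ pay $1-\frac32\eta<1$ each. If they rode together, the one dropped off last would pay $1$. The assignment is therefore stable. Its ratio is at least $\frac32-2\eta$, and $\eta$ can be arbitrarily small. ∎

## References

[1] S. C.-K. Chau, S. Shen and Y. Zhou, "Decentralized ride-sharing and vehicle-pooling based on fair cost-sharing mechanisms," *IEEE Trans. Intell. Transp. Syst.*; arXiv:2007.08064, 2020.

[2] C.-K. Chau and K. Elbassioni, "Quantifying inefficiency of fair cost-sharing mechanisms for sharing economy," *IEEE Trans. Control Netw. Syst.*, vol. 5, pp. 1809–1818, 2018.

[3] S. C.-K. Chau, K. Elbassioni and Y. Zhou, "Approximately socially-optimal decentralized coalition formation," arXiv:2009.08632, 2020.

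[4] A. Fielbaum, R. Kucharski, O. Cats and J. Alonso-Mora, "How to split the costs among travellers sharing a ride? Aligning system's optimum with users' equilibrium," arXiv:2105.02669, 2021.

[5] E. Anshelevich, S. Das and Y. Naamad, "Anarchy, stability, and utopia: Creating better matchings," in *Proc. SAGT*, pp. 159–170, 2009.

[6] E. Anshelevich, O. Bhardwaj and M. Hoefer, "Friendship, altruism, and reward sharing in stable matching and contribution games," arXiv:1204.5780, 2012.

[7] H.-L. Chen, T. Roughgarden and G. Valiant, "Designing network protocols for good equilibria," *SIAM J. Comput.*, vol. 39, 2010.

[8] M. Hoefer and L. Wagner, "Designing profit shares in matching and coalition formation games," in *Proc. WINE*, 2013.

[9] M. Pycia, "Stability and preference alignment in matching and coalition formation," *Econometrica*, vol. 80, 2012.

[10] E. M. Reingold and R. E. Tarjan, "On a greedy heuristic for complete matching," *SIAM J. Comput.*, vol. 10, 1981.

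[11] Y. Emek, T. Langner and R. Wattenhofer, "The price of matching selfish vertices," arXiv:1112.4632, 2011.

[12] H. Ma, W. Ma and M. Romero, "Potential-based greedy matching for dynamic delivery pooling," arXiv:2502.16862, 2025.
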